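# The exact worst-case lag of a 2D system restricted to a vertical strip

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restriction of a two-dimensional (2D) linear system over $\mathbb N^2$ to a vertical strip is a one-dimensional (1D) system, which a recent Gröbner basis algorithm of Bharti and Pal computes. We determine how large its lag, that is, the least order of difference equations describing it, can be. Let the 2D system be given by a matrix of rank $r$, of degree at most $a$ in the time shift and at most $b$ in the space shift, where $r,a,b\geqslant1$. On the strip of times $0,\dots,H$, the largest possible lag is exactly $(r+1)b\,(r(a-1-H)+1)$ for $H\leqslant a-1$, exactly $(r+1)b$ for $a\leqslant H\leqslant(r+1)a-2$, and exactly $rb$ for all larger $H$. The extremal systems are explicit. They show that, for $H\geqslant a-1$, the algorithm can return equations whose order is at least $r(a-1)+1$ times the lag. Finally, for autonomous systems, we show that time-controllability lowers the worst-case lag to exactly $rb$ on every strip, whereas zero-time-controllability lowers it by a factor of at most four.

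## I. INTRODUCTION

This paper concerns systems of linear partial difference equations with constant coefficients on $\mathbb N^2$, with the first independent variable regarded as time. The trajectories of such a system, observed at times $0,\dots,H$, form a 1D behaviour in the space variable. Bharti and Pal [1], who trace this fact to work of Rocha, recently gave an algorithm that computes a kernel representation of this behaviour. They were motivated by data-driven analysis and by trajectory generation. For both purposes one needs the *lag* [2] of the restricted behaviour, since it fixes the size of the data windows and the order of the recursions. The algorithm of [1] comes with no bound on this number.

Some bounds are available from elimination theory. For two scalar equations, the resultant, the subresultants and the Bézout matrix give classical estimates [3, Chapter 6], [4]. Gröbner bases of bivariate ideals have been analysed through Sylvester matrices [5]. For several dependent variables, there are general degree bounds for Gröbner bases of modules [6], bounds for the analogous problem over $\mathbb Z[x]$ [7], and fraction-free algorithms for normal forms of polynomial matrices [8]. To our knowledge, the worst-case lag of a strip has not been determined.

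We determine it for all values of the parameters. For a kernel representation matrix of rank $r$, of degree at most $a$ in the time shift and at most $b$ in the space shift, it equals

$$
\Lambda(H)=\begin{cases}(r+1)\,b\,\bigl(r(a-1-H)+1\bigr), & 0\leqslant H\leqslant a-1,\\ (r+1)\,b, & a\leqslant H\leqslant (r+1)a-2,\\ r\,b, & H\geqslant (r+1)a-1.\end{cases}\tag{1}
$$

The numbers of equations and of dependent variables play no further role. The worst case decreases linearly with $H$, stays constant from $H=a-1$ to $H=(r+1)a-2$, and then drops once more. A single system attains the first two lines of (1) for all the relevant $H$. It also shows that the degree of the Gröbner basis used in [1] can be at least $\Lambda(0)$, so that (1) cannot be obtained by bounding that degree.

The upper bound combines three known devices: the choice of a minor of extremal valuation, as in [9] and [7]; the shift-and-cut operation [10]; and Cramer's rule. The equations they produce here are a matrix version of the rows of a Bézout matrix (compare [4]).

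We then apply the result to the time-controllability and zero-time-controllability of Bisiacco and Valcher [11], for autonomous systems with any number of dependent variables. The first property removes the dependence of the worst-case lag on $a$ and $H$. The second changes it by at most a constant factor. Our examples also show that the zero-time-controllability test of [1] rejects some systems that have this property.

Section II collects preliminaries. Section III proves the upper bound, and Section IV constructs systems that attain it. Section V treats the two controllability notions.

*Notation:* We write $t$ and $s$ for the shifts $(tw)(h,k)=w(h+1,k)$ and $(sw)(h,k)=w(h,k+1)$, which are called $\sigma_t$ and $\sigma_s$ in [1]. We put $\mathcal A=\mathbb R[t,s]$, $\mathcal A_s=\mathbb R[s]$ and $\mathbb K=\mathbb R(s)$. The degrees $\deg_t$ and $\deg_s$ of a matrix are the largest degrees of its entries, with $\deg 0=-\infty$. The standard basis row vectors are $e_1,e_2,\dots$. Throughout, $q\geqslant r\geqslant1$ and $a,b\geqslant1$ are integers, and

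$$\beta:=(r+1)b.$$

## II. PRELIMINARIES

A matrix $R\in\mathcal A^{g\times q}$ defines the behaviour $\mathfrak B=\ker R\subseteq(\mathbb R^q)^{\mathbb N^2}$ and the equation module $\mathcal R=\mathcal A^{1\times g}R$. We denote by $\mathfrak L(q,r,a,b)$ the class of all behaviours $\ker R$, with $g$ arbitrary, such that

$$\operatorname{rank}R=r,\qquad \deg_tR\leqslant a,\qquad \deg_sR\leqslant b.$$

The case $q=r$ is that of *autonomous* behaviours.

For $\mathcal S\subseteq\mathbb N^2$, let $\mathfrak B_{\mathcal S}$ be the set of restrictions to $\mathcal S$ of trajectories in $\mathfrak B$. Our main interest is in the strip $\mathcal S_{0,H}=\{0,\dots,H\}\times\mathbb N$ and in the $\mathcal A_s$-module

$$\mathcal R_H=\{f\in\mathcal R\mid \deg_tf\leqslant H\}.$$

By listing the coefficients of $1,t,\dots,t^H$, we regard $\mathcal R_H$ as a submodule of $\mathcal A_s^{1\times q(H+1)}$. Its $\mathbb K$-span is denoted by $\mathbb K\mathcal R_H$.

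The pairing $\langle f,w\rangle=(fw)(0,0)$ identifies trajectories with $\mathbb R$-linear functionals on $\mathcal A^{1\times q}$, and it identifies $\mathfrak B$ with the annihilator of $\mathcal R$ [12]. We say that $f$ is *supported in* $\mathcal S$ if it involves only monomials $t^hs^k$ with $(h,k)\in\mathcal S$. The following is standard; compare [1, Theorem 2].

**Proposition 1.** *The space $\mathfrak B_{\mathcal S}$ and the space of elements of $\mathcal R$ supported in $\mathcal S$ are each other's annihilators. In particular, $\mathfrak B_{\mathcal S_{0,H}}=\ker P(s)$ if and only if the rows of $P$ generate $\mathcal R_H$ over $\mathcal A_s$.*

*Proof.* A functional on a subspace $U$ that vanishes on $U\cap\mathcal R$ extends to a functional on $\mathcal A^{1\times q}$ that vanishes on $\mathcal R$. Moreover, every subspace is the common kernel of the functionals that vanish on it. ∎

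The *lag* $\ell_H$ of $\mathfrak B_{\mathcal S_{0,H}}$ is the least $\ell\in\mathbb N$ such that $\mathfrak B_{\mathcal S_{0,H}}=\ker P(s)$ for some $P$ with $\deg_sP\leqslant\ell$.

We recall two facts about row reduction [13, Section 6.3]. First, $\mathcal R_H$ has a *row-reduced* basis $p_1,\dots,p_n$, which satisfies

$$\deg_s\sum_i\alpha_ip_i=\max_i\,(\deg_s\alpha_i+\deg_sp_i)\qquad(\alpha_i\in\mathcal A_s).\tag{2}$$

Second, if $n=q(H+1)$, then $\sum_i\deg_sp_i$ is the real dimension of $\mathcal A_s^{1\times n}/\mathcal R_H$.

**Lemma 2.** *For $\ell\in\mathbb N$, the elements of $\mathcal R_H$ of $s$-degree at most $\ell$ span a $\mathbb K$-space of dimension $\#\{i\mid\deg_sp_i\leqslant\ell\}$. They span $\mathbb K\mathcal R_H$ if and only if $\ell_H\leqslant\ell$.*

*Proof.* By (2), these elements are combinations of those $p_i$ that have degree at most $\ell$. This gives the first claim. If they span $\mathbb K\mathcal R_H$, then every $p_i$ has degree at most $\ell$, so $\ell_H\leqslant \ell$ by Proposition 1. The converse also follows from Proposition 1. ∎

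Thus, to bound the lag, it suffices to find low-order equations that span over $\mathbb K$. They need not generate $\mathcal R_H$.

## III. AN UPPER BOUND ON THE LAG OF $\mathfrak B_{\mathcal S_{0,H}}$

This section shows that $\ell_H\leqslant\Lambda(H)$. We first treat strips with $H\geqslant a-1$ and then pass to narrower strips by elimination.

Let $\mathbb F=\mathbb K((t^{-1}))$ be the field of formal Laurent series in $t^{-1}$. For a vector $y$ over $\mathbb F$, let $\deg_ty$ be the largest exponent of $t$ that occurs in it. Let $[y]$ be its polynomial part, obtained by deleting all negative powers of $t$. If $\deg_tR\leqslant a$, then $(y-[y])R$ has $t$-degree at most $a-1$. Hence

$$\deg_t([y]R)\leqslant\max\{\deg_t(yR),\,a-1\}.\tag{3}$$

**Lemma 3.** *Let $\mathfrak B\in\mathfrak L(q,r,a,b)$. Then $\ell_H\leqslant(r+1)b$ for $H\geqslant a-1$, and $\ell_H\leqslant rb$ for $H\geqslant(r+1)a-1$.*

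*Proof.* Among the $r\times r$ submatrices of $R$, choose one, $Q$, whose determinant $\Delta\neq0$ has the largest $t$-degree. Call this degree $d$. After permuting rows and columns, write

$$R=\begin{bmatrix}Q&*\\S&*\end{bmatrix},\qquad Y:=\begin{bmatrix}\operatorname{adj}Q&0\\-S\operatorname{adj}Q&\Delta I_{g-r}\end{bmatrix}.$$

The matrix $Y$ is invertible over $\mathbb F$. Since $R$ has rank $r$,

$$YR=\begin{bmatrix}\Delta I_r&Z\\0&0\end{bmatrix}.\tag{4}$$

By Cramer's rule, each entry of $Z$ is, up to sign, an $r\times r$ minor of $R$. Hence $\deg_tZ\leqslant d$. The rows $y_1,\dots,y_g$ of $Y$ have $t$-degree at most $ra$, and they satisfy:

- for $i\leqslant r$: $\deg_sy_i\leqslant(r-1)b$ and $\deg_t(y_iR)\leqslant d$;
- for $i>r$: $\deg_sy_i\leqslant rb$ and $y_iR=0$.

Let $H\geqslant a-1$. Call a pair $(i,j)$, with $1\leqslant i\leqslant g$ and $j\in\mathbb Z$, *admissible* if $i>r$ or $j\leqslant H-d$. For such a pair, define

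$$f_{ij}=[t^jy_i]\,R.$$

The entries of $[t^jy_i]$ lie in $\mathcal A$, so $f_{ij}\in\mathcal R$. By (3), $f_{ij}\in\mathcal R_H$. Its $s$-degree is at most $rb$ for $i\leqslant r$, and at most $(r+1)b$ for $i>r$.

We claim that the $f_{ij}$ span $\mathbb K\mathcal R_H$. Let $f=uR\in\mathcal R_H$ with $u\in\mathcal A^{1\times g}$, and write $u=\sum_i\gamma_iy_i$ with $\gamma_i\in\mathbb F$. By (4), the first $r$ entries of $f$ are $\gamma_1\Delta,\dots,\gamma_r\Delta$. Therefore $\deg_t\gamma_i\leqslant H-d$ for $i\leqslant r$. In the expansions $\gamma_i=\sum_j\gamma_{ij}t^j$, with $\gamma_{ij}\in\mathbb K$, only admissible pairs thus occur. Taking polynomial parts gives

$$u=[u]=\sum_i\sum_{j\geqslant-ra}\gamma_{ij}\,[t^jy_i],$$

which is a finite sum. Multiplying by $R$ proves the claim. Lemma 2 now gives $\ell_H\leqslant(r+1)b$.

Suppose next that $H\geqslant(r+1)a-1$, and let $i>r$. If $j\geqslant0$, then $f_{ij}=t^jy_iR=0$. If $j<0$, then $\deg_t[t^jy_i]\leqslant ra-1$, so $f_{ij}$ is an $\mathcal A_s$-combination of the rows of $R,tR,\dots,t^{ra-1}R$. These rows lie in $\mathcal R_H$ and have $s$-degree at most $b$. Together with the $f_{ij}$ for $i\leqslant r$, they span $\mathbb K\mathcal R_H$. Hence $\ell_H\leqslant rb$. ∎

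**Theorem 4.** *Let $\mathfrak B\in\mathfrak L(q,r,a,b)$ and $H\in\mathbb N$. Then $\ell_H\leqslant\Lambda(H)$.*

*Proof.* By Lemma 3, we may assume that $H<a-1$. We may also assume that $\mathcal R_H\neq0$.

For $h\geqslant1$, taking the coefficient of $t^h$ is a $\mathbb K$-linear map on $\mathbb K\mathcal R_h$ with kernel $\mathbb K\mathcal R_{h-1}$. Its rank is at most $r$. Indeed, $r+1$ elements with independent leading coefficients would form a matrix with a non-zero minor of order $r+1$, whereas $R$ has rank $r$. Consequently,

$$\rho:=\dim\mathbb K\mathcal R_{a-1}-\dim\mathbb K\mathcal R_H\leqslant r(a-1-H).$$

By Lemmas 2 and 3, a row-reduced basis matrix $P$ of $\mathcal R_{a-1}$ has $\deg_sP\leqslant\beta$. Write $P=[P'\ \ P'']$, where $P''$ contains the coefficients of $t^{H+1},\dots,t^{a-1}$. The map $x\mapsto xP'$ is an isomorphism from the left kernel of $P''$ over $\mathbb K$ onto $\mathbb K\mathcal R_H$, and it sends polynomial vectors into $\mathcal R_H$. In particular, $P''$ has rank $\rho$.

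By Cramer's rule, this kernel is spanned by vectors whose non-zero entries are, up to sign, $\rho\times\rho$ minors of $P''$. These have degree at most $\rho\beta$, so their images have degree at most $(\rho+1)\beta$. Lemma 2 gives $\ell_H\leqslant(\rho+1)\beta\leqslant\Lambda(H)$. ∎

## IV. CONSTRUCTING SYSTEMS THAT ATTAIN THE BOUND

We now show that Theorem 4 cannot be improved for any choice of $q,r,a,b$ and $H$. A restricted behaviour of large dimension is not enough for this, because the dimension may be shared evenly among the row degrees. Our first construction forces almost all of it into one equation when $H$ is small. It makes the entries of the restricted trajectory polynomial shifts of a single sequence, of degrees $0,\beta,2\beta,\dots$, and it imposes one long recursion on that sequence.

Let $q=r$, put $z=s^b$, and fix $\lambda\in\mathbb R\setminus\{0,1\}$. For this construction, we use the convention $e_{r+1}:=te_1$. Define row vectors over $\mathbb R[t]$ by

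$$
\begin{aligned}
m_0&=e_1, & m_1&=e_2-(\lambda t^a-1)e_1,\\
m_j&=e_{j+1}-\lambda t^ae_j\quad(2\leqslant j\leqslant r),\qquad & m_{r+1}&=(\lambda t^a-1)e_1 .
\end{aligned}
$$

Let

$$R^\lambda=\operatorname{col}(zm_0-m_1,\ zm_1-m_2,\ \dots,\ zm_r-m_{r+1})\in\mathcal A^{(r+1)\times r}\tag{5}$$

and $\mathfrak B^\lambda=\ker R^\lambda$. Clearly $\deg_tR^\lambda\leqslant a$ and $\deg_sR^\lambda\leqslant b$.

To describe the equation module, define elements of $\mathcal A_s$ by

$$c=z^{r+1}+1,\qquad v_1=1,\qquad v_2=z^{r+1}+z,\qquad v_{j+1}=cv_j+z^j\quad(2\leqslant j\leqslant r),$$

and put $\tau=v_{r+1}$ and $\chi=\lambda\tau^a-c$. Each $v_j$ is monic of $s$-degree $(j-1)\beta$, and $\tau(0)=0$. Since $\lambda\neq0,1$, we obtain

$$\deg_s\tau=r\beta,\qquad\deg_s\chi=ra\beta,\qquad\chi(0)=-1.$$

Finally, define the $\mathcal A_s$-linear map

$$\varphi:\mathcal A^{1\times r}\to\mathcal A_s,\qquad\varphi(f)=\sum_{j=1}^rf_j(\tau(s),s)\,v_j(s).$$

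It does not depend on $\lambda$, and it satisfies $\varphi(tf)=\tau\varphi(f)$.

**Lemma 5.** *The equation module of $\mathfrak B^\lambda$ is $\mathcal R=\{f\mid\chi\text{ divides }\varphi(f)\}$. In particular, $\chi e_j\in\mathcal R$ for all $j$, and $\mathfrak B^\lambda\in\mathfrak L(r,r,a,b)$.*

*Proof.* **($\subseteq$)** We have $\varphi(e_j)=v_j$ for $1\leqslant j\leqslant r+1$, and $\lambda\tau^a\equiv c$ modulo $\chi$. Hence $\varphi(m_j)\equiv z^j$ modulo $\chi$ for $0\leqslant j\leqslant r+1$. So $\varphi$ sends every row of (5), and therefore every element of $\mathcal R$, to a multiple of $\chi$.

**($\supseteq$)** We compute modulo $\mathcal R$. By (5), $m_j\equiv z^je_1$ for all $j$. The case $j=r+1$ gives $\lambda t^ae_1\equiv ce_1$. The cases $j=1,\dots,r$ then give, one after another, $e_{j+1}\equiv v_{j+1}e_1$. The last of these reads $te_1\equiv\tau e_1$. It follows that $f\equiv\varphi(f)e_1$ for every $f$, and that $\chi e_1\equiv(\lambda t^a-c)e_1\equiv0$. Thus $f\equiv0$ whenever $\chi$ divides $\varphi(f)$.

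Since $\mathcal R$ contains every $\chi e_j$, the matrix $R^\lambda$ has rank $r$. ∎

**Lemma 6.** *The system $\mathfrak B^\lambda$ has $\ell_H\geqslant\Lambda(H)$ for all $H\leqslant(r+1)a-2$.*

*Proof.* **(The case $H\leqslant a-1$.)** Suppose that $\deg_tf\leqslant H$ and $\deg_sf<\Lambda(H)$. Then

$$\deg_s\varphi(f)<\Lambda(H)+Hr\beta+(r-1)\beta=ra\beta=\deg_s\chi.\tag{6}$$

If also $f\in\mathcal R$, Lemma 5 forces $\varphi(f)=0$. Such elements cannot generate $\mathcal R_H$, because $\chi e_1\in\mathcal R_H$ and $\varphi(\chi e_1)\neq0$. Hence $\ell_H\geqslant\Lambda(H)$.

**(The case $a\leqslant H\leqslant(r+1)a-2$.)** We first show that every non-zero $u\in\mathbb K[t]^{1\times(r+1)}$ with $uR^\lambda=0$ has $\deg_tu\geqslant ra$.

Let $\mu_j$ be the coefficient of $t^a$ in $m_j$. Then $\mu_0=0$, $\mu_{r+1}=\lambda e_1$, and $\mu_j\in-\lambda e_j+\mathbb Re_1$ for $2\leqslant j\leqslant r$. The coefficient of $t^a$ in $R^\lambda$ has rows $z\mu_j-\mu_{j+1}$. By induction on $j$, their $\mathbb K$-span contains every $\mu_j$, so this coefficient has rank $r$. Hence the vector $\omega$ of signed $r\times r$ minors of $R^\lambda$ has $t$-degree exactly $ra$.

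The vector $\omega$ spans the left kernel of $R^\lambda$ over $\mathbb K(t)$. By Lemma 5, $XR^\lambda=\chi I_r$ for some matrix $X$ over $\mathcal A$. The Cauchy–Binet formula then shows that the entries of $\omega$ are coprime in $\mathbb K[t]$. Therefore $u\in\mathbb K[t]\,\omega$, which proves the assertion.

Now put $\kappa=H-a+1$, so that $1\leqslant\kappa\leqslant ra-1$. The $(r+1)\kappa$ rows of $R^\lambda,tR^\lambda,\dots,t^{\kappa-1}R^\lambda$ lie in $\mathcal R_H$ and have $s$-degree at most $b$. By the assertion, they are independent over $\mathbb K$.

By Lemma 5, $\varphi$ induces an isomorphism $\mathcal A_s^{1\times r(H+1)}/\mathcal R_H\cong\mathcal A_s/\chi\mathcal A_s$. A row-reduced basis of $\mathcal R_H$ therefore has $r(H+1)=r(\kappa+a)$ elements, whose degrees sum to $ra\beta$. By Lemma 2, we can select $(r+1)\kappa$ of them of degree at most $b$. Their degrees sum to at most $\kappa\beta$. The remaining $ra-\kappa\geqslant1$ elements have degrees summing to at least $(ra-\kappa)\beta$. One of them has degree at least $\beta$, and so $\ell_H\geqslant\beta$. ∎

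For the widest strips we use a second system. Let $\mathfrak C\in\mathfrak L(r,r,a,b)$ be given by

$$s^bw_1=0,\qquad s^bw_i=tw_{i-1}\quad(2\leqslant i\leqslant r).\tag{7}$$

Its trajectories are parametrised by arbitrary data $\xi_i(h,k)$, for $1\leqslant i\leqslant r$, $h\in\mathbb N$ and $0\leqslant k<b$, through

$$w_i(h,k+jb)=\begin{cases}\xi_{i-j}(h+j,k),&0\leqslant j<i,\\0,&j\geqslant i.\end{cases}\tag{8}$$

**Lemma 7.** *The system $\mathfrak C$ has $\ell_H\geqslant rb$ for every $H\in\mathbb N$.*

*Proof.* Fix $0\leqslant j<r$ and $0\leqslant k<b$. Put $\xi_{r-j}(H+j,k)=1$ and set all other data to zero. By (8), the only non-zero entry of this trajectory in $\mathcal S_{0,H}$ is $w_r(H,k+jb)$. Hence no element of $\mathcal R_H$ involves a monomial $t^Hs^ne_r$ with $n<rb$.

The elements of $\mathcal R_H$ of $s$-degree less than $rb$ thus have zero component along $t^He_r$. They cannot generate $t^Hs^{rb}e_r$. This vector lies in $\mathcal R_H$, because the matrix of (7) has determinant $s^{rb}$. ∎

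We can now state the main result.

**Theorem 8.** *For all $q\geqslant r\geqslant1$, $a,b\geqslant1$ and $H\in\mathbb N$, the maximum of $\ell_H$ over $\mathfrak L(q,r,a,b)$ equals $\Lambda(H)$.*

*Proof.* Theorem 4 gives the upper bound. Lemmas 6 and 7 give the lower bound for $q=r$. Appending $q-r$ zero columns to the matrix leaves the lag unchanged. ∎

The next example illustrates all three regimes.

**Example 1.** For $r=b=1$, $a=3$ and $\lambda=2$, the matrix (5) is

$$R^\lambda=\begin{bmatrix}s-t+2t^3-1\\ st-(s+1)(2t^3-1)\end{bmatrix}.$$

Its equation ideal is generated by $t-s^2-s$ and $\chi=2(s^2+s)^3-s^2-1$. The lags for $H=0,1,2,\dots$ are $6,4,2,2,2,1,1,\dots$.

Theorem 8 tells us how far the output of [1, Algorithm 1] can be improved. That algorithm computes a Gröbner basis $G$ of $\mathcal R$ for the term-over-position lexicographic ordering with $t\succ s$. It returns all vectors $t^jf$, with $f\in G$ and $j\in\mathbb N$, that have $t$-degree at most $H$. These generate $\mathcal R_H$ [1, Lemma 4].

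**Corollary 9.** *On input $R^\lambda$, the output of [1, Algorithm 1] has $s$-degree at least $\Lambda(0)$ for every $H$. For $H\geqslant a-1$, this is at least $r(a-1)+1$ times the lag. On the whole class $\mathfrak L(q,r,a,b)$, row reduction of the output gives degree at most $\Lambda(H)$, and no algorithm can guarantee a smaller degree.*

*Proof.* The output for $H$ contains the output for $H=0$, whose degree is at least $\ell_0=\Lambda(0)$. For $H\geqslant a-1$, we have $\ell_H\leqslant\beta$ and $\Lambda(0)=(r(a-1)+1)\beta$. The last claim follows from Lemma 2 and Theorem 8. ∎

The family $\mathfrak B^\lambda$ also limits what can be learnt from windows inside a strip, even when $q,r,a,b$ are known.

**Corollary 10.** *Within $\mathfrak L(q,r,a,b)$, the restriction of $\mathfrak B$ to $\{0,\dots,H\}\times\{0,\dots,\Lambda(H)\}$ determines $\mathfrak B_{\mathcal S_{0,H}}$. For $H\leqslant a-1$, one row fewer does not suffice: the systems $\mathfrak B^\lambda$ have pairwise different restrictions to $\mathcal S_{0,H}$, but the same restriction to each window*

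$$\mathcal W_k=\{0,\dots,H\}\times\{k,\dots,k+\Lambda(H)-1\},\qquad k\in\mathbb N.$$

*Proof.* The first claim follows from Proposition 1 and Theorem 4.

A vector supported in $\mathcal W_k$ has the form $s^kf$, with $\deg_tf\leqslant H$ and $\deg_sf<\Lambda(H)$. Since $\chi(0)\neq0$, Lemma 5 and (6) show that it lies in $\mathcal R$ if and only if $\varphi(f)=0$. This condition does not involve $\lambda$.

On the other hand, $\mathcal R_H\cap\mathcal A_se_1=\chi\mathcal A_se_1$. Together with $\chi(0)=-1$, this determines $\chi$, and hence $\lambda$. Proposition 1 completes the proof. ∎

## V. APPLICATION TO TIME-CONTROLLABLE AND ZERO-TIME-CONTROLLABLE SYSTEMS

In [1], two controllability properties of scalar autonomous systems are used to simplify trajectory generation. This section measures their effect on the lag, for autonomous systems with any number of dependent variables. We use the notions of [11] in the form given in [1, Definition 6].

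**Definition 11.** A behaviour $\mathfrak B$ is *time-controllable* if some $L\in\mathbb N$ has the following property. For all $N\in\mathbb N$ and all $w,\overline w\in\mathfrak B$, there is $w^*\in\mathfrak B$ that agrees with $w$ on $\mathcal S_{0,N-1}$ and satisfies $t^{N+L}w^*=\overline w$. It is *zero-time-controllable* if this is required only for $\overline w=0$.

**Theorem 12.** *For every $H\in\mathbb N$, the maximum of $\ell_H$ over the time-controllable systems in $\mathfrak L(r,r,a,b)$ equals $rb$.*

*Proof.* **(Lower bound.)** By (8), the values of a trajectory of $\mathfrak C$ at time $h$ depend only on its data at times $h,\dots,h+r-1$. Take $L=r-1$. Let $w^*$ have the data of $w$ before time $N+L$, and the delayed data of $\overline w$ from then on. This shows that $\mathfrak C$ is time-controllable, and Lemma 7 applies.

**(Upper bound.)** Let $\mathfrak B$ be time-controllable. Put $\mathcal M=\mathcal A^{1\times r}/\mathcal R$, so that $\mathfrak B$ is the dual space of $\mathcal M$. Let $V\subseteq\mathcal M$ be the image of $\mathcal A_s^{1\times r}$. Definition 11 with $N=1$ has two consequences.

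(i) Multiplication by $t$ is injective on $\mathcal M$. Indeed, $tx=0$ gives $\langle x,\overline w\rangle=\langle t^{L+1}x,w^*\rangle=0$ for every $\overline w\in\mathfrak B$.

(ii) $V\cap t^{L+1}\mathcal M=0$. Indeed, for $x$ in this intersection, the choice $\overline w=0$ gives $\langle x,w\rangle=\langle x,w^*\rangle=0$ for every $w\in\mathfrak B$.

Write any non-zero $p\in\mathcal A$ as $p=t^j(p_*-t\eta)$, with $0\neq p_*\in\mathcal A_s$ and $\eta\in\mathcal A$. If $px=0$, then $p_*x=t\eta x$ by (i), and so $p_*^{L+1}x\in t^{L+1}\mathcal M$. By (ii),

$$x\in V\ \text{ and }\ px=0\quad\Longrightarrow\quad p_*^{L+1}x=0.\tag{9}$$

Let $\Delta$ be a non-zero $r\times r$ minor of $R$. It annihilates $\mathcal M$. Since $V$ generates $\mathcal M$, (9) shows that $\Delta_*^{L+1}$ annihilates $\mathcal M$ as well. Let $\delta=\gcd(\Delta,\Delta_*^{L+1})$. Then $\delta\in\mathcal A_s$ and $\deg_s\delta\leqslant rb$.

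By Gauss's lemma, $\Delta/\delta$ and $\Delta_*^{L+1}/\delta$ are coprime in $\mathbb R(t)[s]$. The ideal that they generate in $\mathcal A$ therefore contains a non-zero $p\in\mathbb R[t]$, and $p\,\delta\mathcal M=0$. Here $p_*$ is a non-zero constant, so (9) gives $\delta V=0$.

Hence all the vectors $\delta t^he_i$ with $h\leqslant H$ lie in $\mathcal R_H$. They span $\mathbb K\mathcal R_H$, and Lemma 2 gives $\ell_H\leqslant rb$. ∎

Zero-time-controllability has no comparable effect.

**Theorem 13.** *For every $H\in\mathbb N$, there is a zero-time-controllable system in $\mathfrak L(r,r,a,b)$ with $\ell_H\geqslant\Lambda(H)/4$.*

*Proof.* For $H\geqslant a-1$, the system $\mathfrak C$ will do, since $rb\geqslant\Lambda(H)/2$. So assume that $\varepsilon:=a-1-H\geqslant1$.

Put $m=\lfloor(r+1)/2\rfloor$ and $n=r+1-m$. Write $x_0=e_1$, $x_j=e_{m+j}$ for $0<j<n$, and $x_n=0$. Let $R\in\mathcal A^{(r+1)\times r}$ have the rows

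$$s^be_i-e_{i+1}\ \ (1\leqslant i<m),\qquad s^be_m-te_1,\qquad t^ax_j-t^{H+1}x_{j+1}\ \ (0\leqslant j<n).\tag{10}$$

Modulo $\mathcal R$, we have

$$e_i\equiv s^{(i-1)b}e_1\ \ (i\leqslant m),\qquad te_1\equiv s^{mb}e_1,\qquad t^{H+1}x_j\equiv t^{H+1+j\varepsilon}e_1\ \ (j\leqslant n).$$

Put $\nu=H+1+n\varepsilon$. The case $j=n$ gives $t^\nu e_1\equiv0$, and hence $t^\nu e_i\equiv0$ for all $i\leqslant r$. So $R$ has rank $r$, and every trajectory vanishes from time $\nu$ on. The system is therefore zero-time-controllable, with $L=\nu$ and $w^*=w$. Moreover, $s^{mb\nu}e_1\in\mathcal R_H$.

Let $\theta:\mathcal A^{1\times r}\to\mathcal A_s$ be the $\mathcal A_s$-linear map given by the substitutions

$$t\mapsto s^{mb},\qquad e_i\mapsto s^{(i-1)b}\ \ (i\leqslant m),\qquad x_j\mapsto s^{mbj\varepsilon}\ \ (0<j<n).$$

It sends the last row of (10) to $s^{mb\nu}$ and all the other rows to zero. Thus $s^{mb\nu}$ divides $\theta(f)$ for every $f\in\mathcal R$.

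The last $n-1$ columns of $R$ are divisible by $t^{H+1}$, so every $f\in\mathcal R_H$ vanishes in these positions. If, in addition, $\deg_sf<b(mn\varepsilon+1)$, then

$$\deg_s\theta(f)<b(mn\varepsilon+1)+mbH+(m-1)b=mb\nu,$$

and so $\theta(f)=0$. Such elements cannot generate $s^{mb\nu}e_1$. Since $4mn\geqslant r(r+2)$ and $\varepsilon\geqslant1$, we conclude that

$$4\ell_H\geqslant4b(mn\varepsilon+1)\geqslant b(r+1)(r\varepsilon+1)=\Lambda(H).\qquad∎$$

The scalar case of this construction bears on the test proposed in [1].

**Example 2.** For $r=1$, the rows (10) give $\mathfrak B=\ker\operatorname{col}(s^b-t,\ t^a)$. Every trajectory vanishes from time $a$ on, so $\mathfrak B$ is zero-time-controllable. Its equation ideal is proper and has finite codimension $ab$, so it is not principal. According to [1, Proposition 7(ii)], every scalar autonomous zero-time-controllable system has the form $\ker t^j\delta(s)$. That statement thus fails for systems given by more than one equation, and [1, Algorithm 2], which rests on it, rejects $\mathfrak B$. None of our proofs uses that proposition.

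## VI. CONCLUSION

We determined the largest possible lag of the restriction of a 2D system to a vertical strip, for every rank, pair of degrees and width. The extremal systems show how much the order of the equations returned by the Gröbner basis algorithm can be reduced. For $H\leqslant a-1$, they also give the exact window height needed in the worst case to identify the restriction. For autonomous systems, we found the exact worst case under time-controllability, and the worst case up to a factor of four under zero-time-controllability. We leave open the exact value in the latter case, as well as the worst case for time-controllable systems that are not autonomous.
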